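# High-dimensional Learning Dynamics of Deep Neural Nets under Spectral Optimizers: The Sample-Size Threshold and the Learning Curves at the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study wide and deep networks trained by steepest descent in the Schatten $q$-norm, a family that runs from gradient descent ($q=2$) to idealized Muon ($q=\infty$). Training is full-batch, in continuous time, with the squared loss, on $n$ samples from a two-class Gaussian mixture in dimension $p$. The network has the neural tangent parametrization, at least two hidden layers, a smooth bounded odd activation with nonzero linear part, and polynomial width $d\ge p^{2+\varepsilon}$. We show that learning begins at the sample size
$$n_*=\min\{p^{q/2},\ p\,d^{1-2/q}\},$$
which is width times dimension for Muon. Polynomially below $n_*$, the network interpolates and its test error never improves. Polynomially above $n_*$, early stopping gains as much as the best linear predictor. For $n\asymp n_*$, $q>2$ and an output centered at initialization, we derive deterministic training and test curves, down to any fixed positive training error. This last result requires $n$ and $d$ to be polynomially separated, and excludes even integers $q$ when $d>n$.

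## 1. Introduction

Wide neural networks can fit arbitrary labels, yet gradient descent often finds a fit that predicts well. The neural tangent kernel (NTK) [15] makes this tractable. For a two-class Gaussian mixture with $n\asymp p$, Du, Ling, Qiu and Liao [10] computed the exact training curve of an infinitely wide deep network. Their analysis uses the fact that the NTK is, up to low-rank terms, a linear kernel plus a multiple of the identity [13]. The first part learns the class mean and the second memorizes individual samples. They act at comparable speeds when $n\asymp p$.

This balance depends on the optimizer. Spectral descent [7] and Muon [16] set the nonzero singular values of the gradient to one, and Schatten steepest descent [2] flattens them partially. The residual then obeys a nonlinear equation, which no kernel describes even at large width.

In this paper we replace the NTK by a *norm* on residual vectors and compute its high-dimensional equivalent. Under the assumptions of Section 2, this gives two results for the finite-width network with all layers trained:

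(i) the sample size $n_*$ at which learning overtakes memorization, with matching exponents on both sides, for every $q\in[2,\infty]$ (Theorem 1);

(ii) the training and test curves of the centered network at $n\asymp n_*$, for $q>2$ and away from the boundary cases named in the abstract (Theorem 2).

In particular, for $q>4$ the required sample size grows with the width, until $d$ reaches $p^{q/2}$.

Among earlier work on spectral optimizers, the closest is that of Braun, Hashimoto and Imaizumi [4], who study benign and harmful overfitting through the implicit bias. Dragutinović et al. [9] show a loss of simplicity bias in deep linear networks and linear attention, and observe memorization in experiments. Vasudeva et al. [21] prove benefits on imbalanced data. Sharp high-dimensional analyses exist for associative memories [17] and for a solvable mini-batch model [19]. Yang and Littwin [23] derive nonlinear infinite-width limits for entrywise optimizers on a fixed dataset. To our knowledge, neither the threshold nor the curves below were known.

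Several ideas are borrowed. Isoperimetry as a limit on what smooth interpolants can do comes from Bubeck and Sellke [6]. The loss of signal to many weak directions is the "signal bleed" of [18]. We also use the polynomial decomposition of kernel matrices [12], a trace computation in the style of [11], and Lindeberg's method [8, 14].

**Notations.** We write $\|A\|_q$ for the Schatten norm, $\|A\|$ for the operator norm, $s_j(A)$ for the singular values, and $1/q+1/q'=1$. On $\mathbb R^n$ we use $\langle r,r'\rangle_n=r^\top r'/n$, $\|r\|_{n,k}=(n^{-1}\sum_i|r_i|^k)^{1/k}$ and $\|r\|_n=\|r\|_{n,2}$. Limits and $o(1)$ terms are in probability as $p\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. Constants $C,c>0$ do not depend on $p$.

**Organization of the paper.** Section 2 gives the model, Section 3 the theorems, and Section 4 examples and limitations. The proofs are in the appendices.

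## 2. System Model and Preliminaries

### 2.1. System model

The pairs $(x_i,y_i)$, $i\le n$, are independent copies of $(x,y)\sim P$, where
$$y\sim\mathrm{Unif}\{\pm1\},\qquad \sqrt p\,x\mid y\sim\mathcal N(y\mu,I_p).$$
The norm $\gamma=\|\mu\|>0$ is fixed. Put $X=[x_1,\dots,x_n]$, $\hat\mu=\mu/\gamma$ and $\xi=\sqrt p\,\hat\mu^\top x$. The best linear predictor is $b_*\xi$, with $b_*=\gamma/(1+\gamma^2)$.

The network has a fixed number $L\ge2$ of hidden layers of width $d$:
$$h^0=x,\qquad z^\ell=W_\ell h^{\ell-1},\qquad h^\ell=\sigma(z^\ell)/\sqrt d,\qquad f_\theta(x)=w^\top h^L .$$
We regard $\theta=\mathrm{diag}(W_1,\dots,W_L,w^\top)$ as a block-diagonal matrix. The initial weights $\theta_0$ are independent standard Gaussians. The predictor is $F_t=f_{\theta_t}$ for the *standard* network and $F_t=f_{\theta_t}-f_{\theta_0}$ for the *centered* network. With the residual $r_t=(F_t(x_i)-y_i)_{i\le n}$, the training and test errors are
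$$E_t=\tfrac12\|r_t\|_n^2,\qquad R_t=\tfrac12\mathbb E_{x,y}(F_t(x)-y)^2 .$$

**Assumption 1 (High-dimensional regime).** For a fixed $\varepsilon\in(0,1)$, we have $p^{2+\varepsilon}\le d\le p^{1/\varepsilon}$ and $n\le p^{1/\varepsilon}$.

For $\zeta\sim\mathcal N(0,1)$, define
$$\tau_0=\alpha_0=1,\qquad \tau_\ell^2=\mathbb E\sigma(\tau_{\ell-1}\zeta)^2,\qquad \alpha_\ell=(\mathbb E\sigma'(\tau_{\ell-1}\zeta))^2\alpha_{\ell-1}.$$

**Assumption 2 (Activation).** The function $\sigma$ is odd and bounded, has four bounded continuous derivatives, and satisfies $\alpha_L>0$.

This covers sine, tanh and erf.

### 2.2. Learning dynamics, the tangent norm and the kernels

Let $M_\theta(x)=\nabla_\theta f_\theta(x)$, and let $G_t=\sum_ir_{t,i}M_{\theta_t}(x_i)$ be the gradient of the loss. For fixed $q\in[2,\infty]$, steepest descent is
$$\dot\theta_t=-\sqrt p\,U_t,\qquad \|U_t\|_q\le1,\qquad \langle U_t,G_t\rangle=\|G_t\|_{q'}, \tag{1}$$
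stopped if $r_t=0$. The factor $\sqrt p$ only sets the unit of time. Up to normalization, $U_t$ raises the singular values of $G_t$ to the power $1/(q-1)$. Thus $q=2$ is gradient flow after a time change, and $q=\infty$ is Muon with exact orthogonalization and no momentum.

The admissible $U_t$ form a compact convex set that is upper semicontinuous in $\theta_t$, so absolutely continuous solutions exist [1]. Our results hold for every solution.

Define the *tangent norm*
$$N_\theta(r)=\frac{\sqrt p}{n}\Big\|\sum_ir_iM_\theta(x_i)\Big\|_{q'}.$$
By (1), for almost every $t$,
$$\langle-\dot r_t,r'\rangle_n\le N_{\theta_t}(r')\quad\text{for all }r',\qquad\text{with equality at }r'=r_t. \tag{2}$$
We drop the subscript $\theta$ at $\theta_0$. Let $P^\circ=\mathcal N(0,I_p/p)$, with expectation $\mathbb E^\circ$. Split $M$ into its linear and nonlinear parts:
$$Tv=\mathbb E^\circ\partial_vM(x)=p\,\mathbb E^\circ[(v^\top x)M(x)],\qquad \tilde M(x)=M(x)-Tx .$$
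Given $\theta_0$, let $\Gamma$ be a centered Gaussian matrix with the covariance of $\tilde M(x)$ under $P^\circ$.

Finally, define the forward and backward kernels. Set $K_0(x,x')=x^\top x'$. If $(g_\ell,g'_\ell)$ is centered Gaussian with the covariance that $K_{\ell-1}$ assigns to $(x,x')$, set
$$K_\ell=\mathbb E\,\sigma(g_\ell)\sigma(g_\ell'),\qquad B_\ell=\prod_{j=\ell}^L\mathbb E\,\sigma'(g_j)\sigma'(g_j').$$
For unit inputs, Mehler's formula shows that these are power series in $x^\top x'$ with nonnegative coefficients. Write $[K]_{>D}$ for the sum of the coefficients of degree above $D$. These sums are positive for $\ell\ge1$, since $\sigma$ and $\sigma'$ are not polynomials.

## 3. Main Results

The ratio $n/p$ of the NTK theory is replaced by
$$\kappa=\frac{n}{p\,(n\wedge d)^{1-2/q}}=\max\Big\{\frac{n^{2/q}}p,\ \frac n{p\,d^{1-2/q}}\Big\}.$$
It equals one at $n=n_*$. It is polynomially small or large exactly when $n/n_*$ is.

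**Theorem 1 (Sample-size threshold).** *Let Assumptions 1–2 hold and $q\in[2,\infty]$. The network may be standard or centered.*

*(i) If $\kappa\le p^{-\varepsilon}$, then w.h.p. $E_t$ reaches zero before time $p^{-\varepsilon/3}$, while*
$$\sup_{t\ge0}|R_t-R_0|\to0,\qquad R_0\ge\tfrac12-o(1).$$
*For the standard network, the test classification error tends to $1/2$ uniformly in $t$. For the centered network, $E_t-\frac12((1-t/t_*)^+)^2\to0$ uniformly in $t$, where $t_*$ is of order $\sqrt\kappa$ in probability and does not depend on the sample.*

*(ii) If $\kappa\ge p^{\varepsilon}$, then at time $t=\log p$,*
$$R_t\le R_0-\frac{\gamma^2}{2(1+\gamma^2)}+o(1).$$

Now let $q>2$ and let $\kappa$ stay in a compact subset of $(0,\infty)$. There are two cases, one for each term of $n_*$:

- **(W)** $d\ge p^\varepsilon n$, so that $q<\infty$ and $n\asymp p^{q/2}$. We assume $q/2\notin\mathbb N$, and set $k=q'$ and $D=\lfloor q/2\rfloor$.
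- **(N)** $n\ge p^\varepsilon d$, so that $n\asymp p\,d^{1-2/q}$. We set $k=2$. Muon is always in this case.

Define a deterministic function of two variables by
$$\mathcal A(m,\rho)=\begin{cases}\big(\beta_1|m|^{q'}+\beta_0\,\kappa^{-q'/2}|\rho|^{q'}\big)^{1/q'},&q<\infty,\\[3pt] \mathbb E\big\|m\,Te_1+\rho\sqrt{p/n}\,\Gamma\big\|_1,&q=\infty,\end{cases} \tag{3}$$
where $\beta_1=(L+1)\alpha_L^{q'/2}$ and
$$\beta_0=\sum_{\ell=2}^L\big([B_\ell]_{>D}\,[K_{\ell-1}]_{>D}\big)^{q'/2}\ \text{ in (W)},\qquad \beta_0=\big(d^{1/q-1/2}\,\mathbb E\|\Gamma\|_{q'}\big)^{q'}\ \text{ in (N)}.$$
The expectations are over $\theta_0$ and $\Gamma$, so $\mathcal A$ does not involve $\mu$. It is convex, homogeneous and even in each variable.

Let $\psi_t(y,\xi)$ be the unique $L^2$ gradient flow [5] of the convex functional $\psi\mapsto\mathcal A(\mathbb E\psi\xi,\|\psi\|_{L^k})$, started at $\psi_0=-y$. Write $m_t=\mathbb E\psi_t\xi$ and $\rho_t=\|\psi_t\|_{L^k}$. While $\psi_t\neq0$,
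$$\dot\psi_t=-\lambda_t\,\xi-\chi_t\,\frac{\operatorname{sign}(\psi_t)|\psi_t|^{k-1}}{\rho_t^{k-1}},\qquad(\lambda_t,\chi_t)\in\partial\mathcal A(m_t,\rho_t). \tag{4}$$
The coefficients are unique for almost every $t$: by differentiability in (W), and by (5) below in (N). Put $b_t=-\int_0^t\lambda_s\,ds$.

**Theorem 2 (Precise high-dimensional training and test dynamics).** *Let Assumptions 1–2 hold for the centered network, with $q>2$, $\kappa\asymp1$, and either (W) or (N). Fix $t_{\max},\eta>0$. Uniformly over $t\le t_{\max}$ with $\|\psi_t\|_{L^2}\ge\eta$,*
$$E_t-\tfrac12\mathbb E\psi_t^2\to0,\qquad \|F_t-b_t\xi\|_{L^2(P)}\to0,\qquad R_t-\tfrac12\big((1+\gamma^2)b_t^2-2\gamma b_t+1\big)\to0 .$$

The first term of (4) is learning: it moves the predictions on all inputs. The second is memorization: it moves each training prediction according to its own residual and leaves test predictions unchanged.

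**Proof sketch.** The signal in the gradient has dual norm of order $n/\sqrt p$. The sampling noise has Frobenius norm of order $\sqrt n$, spread over about $n\wedge d$ singular values, so its dual norm has order $\sqrt n\,(n\wedge d)^{1/2-1/q}$. The ratio is $\sqrt\kappa$. Below the threshold, we show that $N$ is uniformly close to a norm that ignores signs, and hence labels. At the threshold, we compare $N$ with $\mathcal A$. Convexity transfers these static estimates to the flow. Appendices B and C give the details.

## 4. Examples and Limitations

| $q$ | Power applied to singular values | Threshold under Assumption 1 |
|---|---|---|
| $2$ (gradient descent) | $1$ | $p$ |
| $3$ | $1/2$ | $p^{3/2}$ |
| $6$ | $1/5$ | $\min\{p^3,\ p\,d^{2/3}\}$ |
| $\infty$ (Muon) | $0$ | $p\,d$ |

For $q=3$ we have $D=1$, so $[K_\ell]_{>1}=\tau_\ell^2-\alpha_\ell$. This is the coefficient of the identity in the conjugate kernel equivalent of [10, 13].

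In case (N), the flow (4) is planar. The function $Y=y-b_*\xi$ is orthogonal to all linear functions of $x$, and
$$\psi_t=-a_tY+\frac{m_t\,\xi}{1+\gamma^2},\qquad \dot a_t=-\frac{\chi_t}{\rho_t}a_t,\qquad \dot m_t=-(1+\gamma^2)\lambda_t-\frac{\chi_t}{\rho_t}m_t, \tag{5}$$
with $a_0=1$ and $m_0=-\gamma$. In particular $a_t>0$, so $\psi_t$ and $\xi$ are linearly independent.

Evenness of $\mathcal A$ gives $\chi_t\ge0$ and $\lambda_tm_t\ge0$. Hence $|m_t|/a_t$ is nonincreasing, $m_t\le0$ and $\lambda_t\le0$. Integrating (5),
$$b_*-b_t=\frac1{1+\gamma^2}\Big(|m_t|+\int_0^t\frac{\chi_s|m_s|}{\rho_s}\,ds\Big).$$
So the limiting test error of Muon is nonincreasing. The integral is the signal absorbed by memorization, and longer training does not recover it.

We do not treat mini-batches, momentum, finite steps, ReLU or other losses, and we report no simulations. Theorem 1(i) makes no classification claim for the centered network, because the sign of a vanishing output may still be informative. Theorem 2 leaves open the crossover $d\approx n$ and even integers $q$ in (W). In case (N), the Gaussian expectations in (3) are not evaluated in closed form.

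## Appendix A. Useful lemmas

Put $\Lambda=\log p$, and call a quantity *negligible* if it is smaller than every power of $1/p$. Standard concentration inequalities are taken from [22]. The density of $x$ with respect to $P^\circ$ has bounded second moment, so $P(x\in S)\le CP^\circ(S)^{1/2}$.

Backpropagation reads
$$u^L=w,\qquad \delta^\ell=\sigma'(z^\ell)\circ u^\ell/\sqrt d,\qquad u^{\ell}=W_{\ell+1}^\top\delta^{\ell+1}\quad(\ell<L).$$
With $\delta^{L+1}=1$, block $\ell$ of $M_\theta(x)$ is $\delta^\ell(h^{\ell-1})^\top$. The vectors $h^\ell$ are odd in $x$, and $u^\ell,\delta^\ell$ are even. Hence $M_\theta$ is odd. Define
$$\Omega_\theta=\{x:\|x\|\le2,\ \max_\ell\|u^\ell(x)\|_\infty\le\Lambda\},\qquad \Theta=\{\theta:\|\theta\|\le3\sqrt d,\ P^\circ(\Omega_\theta^c)\le e^{-\Lambda^{3/2}}\}.$$

**Lemma 1 (Regularity).** *The probability that $\theta_0\notin\Theta$ is negligible. If $\|\theta\|,\|\theta'\|\le4\sqrt d$ and $x\in\Omega_\theta$, then $\|M_\theta(x)\|_1\le C$, and for every $x'$,*
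$$\|M_\theta(x)-M_{\theta'}(x')\|_1\le C\Lambda\Delta,\qquad\Delta=\|x-x'\|+\|\theta-\theta'\|/\sqrt d .$$
*The same bounds hold for each $h^\ell$ and $\delta^\ell$.*

*Proof.* Given hidden weights of norm at most $3\sqrt d$, each coordinate of $u^\ell(x)$ is a linear form in $w$ with bounded variance. A union bound, Fubini's theorem and Markov's inequality give the first claim.

By forward induction, $z^\ell$ changes by at most $C\sqrt d\,\Delta$ and $h^\ell$ by at most $C\Delta$. Use
$$\sigma'(z)\circ u-\sigma'(z')\circ u'=(\sigma'(z)-\sigma'(z'))\circ u+\sigma'(z')\circ(u-u')$$
and $\|u\|_\infty\le\Lambda$. By backward induction, $\delta^\ell$ changes by at most $C\Lambda\Delta$. ∎

From now on $\theta_0\in\Theta$ and $\Omega=\Omega_{\theta_0}$. The functions below and their derivatives are bounded by $p^C(1+\|x\|)^C$, so $\Omega^c$ contributes negligibly to their moments. We may draw the sample from $P$ conditioned on the symmetric set $\Omega$. We record two consequences.

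**(A1)** If $g$ is $1$-Lipschitz on $\Omega$, then $g-\mathbb Eg$ is sub-Gaussian with scale $C/\sqrt p$ under $P$ or $P^\circ$ conditioned on $\Omega$. The two means differ by at most $C/\sqrt p$. To see this, extend $g$ to a Lipschitz function on $\mathbb R^p$, remove the shift $y\mu/\sqrt p$, and apply Gaussian concentration.

**(A2)** Since $\|\theta_t-\theta_0\|\le\sqrt p\,t$, for $t\le\Lambda$ and $x\in\Omega$ we have
$$\sqrt p\,\|M_{\theta_t}(x)-M(x)\|_1+|F_t(x)-F_0(x)-\langle\theta_t-\theta_0,M(x)\rangle|\le C\Lambda^3p^{-\varepsilon/2}.$$

**Lemma 2 (Kernels).** *For fixed $\|x\|,\|x'\|\le2$, outside a negligible event,*
$$|h^\ell(x)^\top h^\ell(x')-K_\ell(x,x')|+|\delta^\ell(x)^\top\delta^\ell(x')-B_\ell(x,x')|\le C\Lambda/\sqrt d .$$
*Let $H_\ell=p\,\mathbb E^\circ[h^\ell(x)x^\top]$ and $\bar\delta^\ell=\mathbb E^\circ\delta^\ell$. Uniformly over unit vectors $v$, in $L^2(P)$ and in $L^2(P^\circ)$,*
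$$\sqrt p\,\big((H_\ell v)^\top h^\ell(x)-\alpha_\ell v^\top x\big)\to0,\qquad (\bar\delta^{\ell})^\top\delta^\ell(x)\to\alpha_L/\alpha_{\ell-1}. \tag{6}$$
*Consequently $\|H_\ell v\|^2\to\alpha_\ell$ and $\|\bar\delta^\ell\|^2\to\alpha_L/\alpha_{\ell-1}$.*

*Proof.* The Gaussian expectations defining the kernels are Lipschitz in the covariance, by integration by parts. Hoeffding's inequality, layer by layer, gives the forward estimate. With $D_j=\mathrm{diag}\,\sigma'(z^j(x))$, and $D_j'$ defined likewise at $x'$, it also gives
$$d^{-1}\operatorname{tr}D_jD_j'=\mathbb E\sigma'(g_j)\sigma'(g'_j)+O(\Lambda/\sqrt d).$$

Write $\bar W=W/\sqrt d$ and $J=D_L\bar W_L\cdots\bar W_{\ell+1}D_\ell$, so that $\delta^\ell=J^\top w/\sqrt d$. The Hanson–Wright inequality replaces the backward inner product by $d^{-1}\operatorname{tr}JJ'^\top$. For $\ell<L$ this equals $d^{-1}\operatorname{tr}(D_L\bar W_LA\bar W_L^\top D_L')$, with $A$ bounded and independent of $W_L$.

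Resample $W_L$ on the span of its two inputs, keeping $D_L,D'_L$ fixed. This changes the normalized trace by $O(1/d)$ and makes the matrix independent of $D_L,D_L'$. Hanson–Wright then factors the trace into $(d^{-1}\operatorname{tr}D_LD_L')(d^{-1}\operatorname{tr}A)$, with error $O(\Lambda/\sqrt d)$. Iterating proves the backward estimate.

The kernels are smooth functions of $(\|x\|^2,\|x'\|^2,x^\top x')$ near $(1,1,0)$, where all the covariances are nondegenerate. Also $K_\ell$ is odd in $x^\top x'$, and $\Lambda/\sqrt d=o(1/p)$. So, in mean square over independent inputs,
$$h^\ell(x)^\top h^\ell(x')=\alpha_\ell x^\top x'+c_\ell(\|x\|^2+\|x'\|^2-2)\,x^\top x'+o(1/p).$$
The middle kernel has operator norm $O(p^{-3/2})$. Integrating against $p^{3/2}v^\top x'$ gives the first limit in (6). The second holds because $B_\ell=\alpha_L/\alpha_{\ell-1}$ at $(1,1,0)$. ∎

The next lemma says that a displacement of operator norm $O(\sqrt p)$ can only teach the network a linear function.

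**Lemma 3 (Linearity).** *There is $a>0$ such that, w.h.p., for all $\|U\|\le1$ and $2\le j\le p^a$,*
$$\|\langle U,\tilde M(x)\rangle\|_{L^j(P^\circ)}\le p^{-1/2-a}.$$

*Proof.* Let $Q=p^{a_0}$ with $a_0$ small. Fix $\|x\|\le2$. By rotational invariance, take $x$ parallel to $e_1$. Let $\partial_I$ denote derivatives in $x$ along a tuple $I$ of at most three coordinates. The following bounds fail with probability at most $e^{-cQ^2}$.

The vector $\partial_Iz^\ell=W_\ell\,\partial_Ih^{\ell-1}$ is Gaussian given the earlier layers. Induction and the chain rule give $\|\partial_Iz^\ell\|_\infty\le Q^C$. The vector $\partial_Iu^\ell$ is the image of $w$ under an independent matrix of norm at most $Q^C$, so $\|\partial_Iu^\ell\|_\infty\le Q^C$. Hence $\|\partial_I\phi\|\le Q^C$ for $\phi\in\{h^\ell,\delta^\ell\}$, $1\le\ell\le L$.

Suppose that an index $i\ne1$ occurs exactly once in $(I,I')$, say in $I$. Then
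$$\partial_I\phi=\big(\partial_{I\setminus i}(\partial\phi/\partial z^1)\big)\,W_1e_i .$$
The matrix here is $d^{-1/2}$ times a bounded number of products of matrices $\bar W$, $\bar W^\top$ and diagonal matrices with entries at most $Q^C$. Neither it nor $\partial_{I'}\phi$ depends on the Gaussian column $W_1e_i$. Therefore $|\langle\partial_I\phi,\partial_{I'}\phi\rangle|\le Q^C/\sqrt d$.

Among pairs with $|I|=|I'|=l$, only $O(p^l)$ have no such index. Viewing $\nabla^l\phi$ as a $d\times p^l$ matrix, we get
$$\|\nabla^l\phi\|_4^4=\sum_{I,I'}\langle\partial_I\phi,\partial_{I'}\phi\rangle^2\le Q^C\big(p^l+p^{2l}/d\big),\qquad l\le3 .$$
This bound is immediate for $h^0$ and $\delta^{L+1}$.

Let $g=\langle U,M\rangle=\sum_\ell(\delta^\ell)^\top U_\ell h^{\ell-1}$. The tensor $\nabla^3g$ is a sum of terms of the following two types, and of those with $\delta$ and $h$ exchanged:
$$\|(\nabla^3\delta)^\top Uh\|\le C\|\nabla^3\delta\|_4\le Q^Cp^{1-\varepsilon/4},$$
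$$\|(\nabla^2\delta)^\top U\nabla h\|_2\le\|\nabla^2\delta\|_4\|\nabla h\|_4\le Q^Cp^{3/4}.$$
For small $a_0$, this gives $\sup_U\|\nabla^3g(x)\|_F\le p^{1-\varepsilon/5}$. By Fubini's theorem, w.h.p. the bound holds outside a set of $x$ of measure $e^{-cQ^2}$.

Since $g$ is odd, the function $\tilde g=\langle U,\tilde M\rangle$ and its first two derivatives have mean zero. Apply three times the Gaussian inequality [20]
$$\|\Psi-\mathbb E^\circ\Psi\|_{L^j}\le C\sqrt{j/p}\,\big\|\|\nabla\Psi\|_F\big\|_{L^j},$$
valid for Hilbert-valued $\Psi$. We obtain $\|\tilde g\|_{L^j}\le Cj^{3/2}p^{-1/2-\varepsilon/5}$ for $j\le Q$. Choose $a$ small. ∎

Let $\bar N(r)=\mathbb E[N(r)\mid\theta_0]$ and $t_*=1/\bar N(\mathbf 1)$. The matrices $M(x_i)$ are i.i.d. and symmetrically distributed, so $\bar N$ is invariant under permutations and sign changes. It is therefore nondecreasing in each $|r_i|$. Averaging over permutations gives
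$$\bar N(r)\ge\|r\|_{n,1}/t_* . \tag{7}$$

**Lemma 4 (Noise level).** *We have $t_*\ge c\sqrt\kappa$, and $t_*/\sqrt\kappa$ is bounded in probability.*

*Proof.* The matrix $\sum_iM(x_i)$ has rank at most $C(n\wedge d)$ and expected Frobenius norm at most $C\sqrt n$. This gives the first bound.

For the second, we first show that the features do not concentrate near a subspace of dimension $l=\lfloor c_0d\rfloor$. Draw $2l$ auxiliary inputs. Call a Gram matrix *good* if it dominates $cI+E$ for some symmetric $E$ with $\|E\|_2\le Cl/\sqrt d$, where $c,C$ do not depend on $c_0$.

Given layer $\ell-1$, with correlation matrix $\mathsf C$, the Gram matrix of $h^\ell$ has mean $\sum_j\mathsf D_j\mathsf C^{\circ j}\mathsf D_j$. Here $\mathsf D_j$ is diagonal. By Lemma 2, its entries converge uniformly to the $j$-th normalized Hermite coefficient of $\sigma(\tau_{\ell-1}\cdot)$. The expected Frobenius deviation from the mean is at most $Cl/\sqrt d$. The same holds for $\delta^L$, with $\sigma'$ in place of $\sigma$.

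For $\ell=1$, choose a large $j$ with nonzero coefficient. The off-diagonal entries of $\mathsf C$ are at most $\Lambda/\sqrt p$, so $\mathsf C^{\circ j}\succeq I/2$. For later layers, choose any $j\ge1$ with nonzero coefficient. Schur's product theorem gives $\mathsf C^{\circ j}\succeq cI+E\circ\mathsf C^{\circ(j-1)}$. By induction, the Gram matrices of $h^{L-1}$ and $\delta^L$ are good, with probability as close to one as desired when $C$ is large.

For small $c_0$, the $l$ smallest eigenvalues of a good matrix sum to at least $cl-Cl^{3/2}/\sqrt d\ge cl/2$. Let the projections $\Pi,\Pi'$ remove the top $l$ eigenvectors of $\mathbb E\delta^L(\delta^L)^\top$ and $\mathbb Eh^{L-1}(h^{L-1})^\top$. Put $\mathsf a=\Pi\delta^L$ and $\mathsf b=\Pi'h^{L-1}$.

By the Eckart–Young theorem, $\sum\|\mathsf a_i\|^2$ and $\sum\|\mathsf b_i\|^2$ over the auxiliary inputs are at least $cl/2$. Thus $\mathbb E_x\|\mathsf a\|^2,\mathbb E_x\|\mathsf b\|^2\ge c/8$, with probability close to one over $\theta_0$. By (A1), $\mathbb E_x\|\mathsf a\|^2\|\mathsf b\|^2\ge c'$. The second-moment matrices of $\mathsf a$ and $\mathsf b$ have norm at most $C/l$.

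Now let $Z=\sum_{i\le n}\mathsf a_i\mathsf b_i^\top$ over the training sample. Only paired indices contribute to its moments, so
$$\mathbb E\|Z\|_2^2\ge c'n,\qquad \mathbb E\|Z\|_4^4\le C(n+n^2/l).$$
Hölder's inequality gives $\mathbb E\|Z\|_2^2\le(\mathbb E\|Z\|_1)^{2/3}(\mathbb E\|Z\|_4^4)^{1/3}$. Hence $\mathbb E\|Z\|_1\ge c\sqrt{n(n\wedge d)}$. Finally,
$$\Big\|\sum_iM(x_i)\Big\|_{q'}\ge\|Z\|_{q'}\ge(n\wedge d)^{-1/q}\|Z\|_1,$$
so $\bar N(\mathbf 1)\ge c\kappa^{-1/2}$. ∎

## Appendix B. Proof of Theorem 1

### B.1. The tangent norm below the threshold

Let $\kappa\le p^{-\varepsilon}$ and $\epsilon=p^{-\varepsilon/4}$. By Lemma 4 we may assume $t_*\le\Lambda\sqrt\kappa$. We claim that w.h.p.
$$|N_{\theta_t}(r)-\bar N(r)|\le7\epsilon\,\bar N(r)\qquad\text{for all }r\in\mathbb R^n,\ t\le1. \tag{8}$$

**Vectors on a grid.** Let $J=\lceil\epsilon^{-1}\log(n/\epsilon)\rceil$. Suppose that every $|r_i|$ lies in $\{0\}\cup\{(1-\epsilon)^j:0\le j\le J\}$. Write $r_{\pi(j)}=\pm a_j$ with $a_1\ge\dots\ge a_n$ and $a_{n+1}=0$. There are at most $(n+1)^{J+1}$ profiles $(a_j)$.

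Reveal $x_{\pi(1)},x_{\pi(2)},\dots$ in this order. Write the martingale increments of $N(r)$ as $a_j\Delta_j/n$, with $\Delta_j=0$ if $a_j=0$. By Lemma 1 and (A1), $\Delta_j$ is conditionally sub-Gaussian with scale $C\Lambda$.

The law of the unrevealed sum depends only on the profile. Therefore $S_l=\sum_{j\le l}\Delta_j$ depends on $r$ only through the profile and the first $l$ signed indices. A union bound over $(n+1)^{J+1}(2n)^l$ choices gives, for all $l$ and all such $r$,
$$|S_l|\le C\Lambda\sqrt{l(l+J)\Lambda}\le C\Lambda^2\epsilon^{-1/2}\,l .$$
Summation by parts and (7) yield
$$|N(r)-\bar N(r)|\le\frac1n\sum_l(a_l-a_{l+1})|S_l|\le C\Lambda^2\epsilon^{-1/2}\|r\|_{n,1}\le\epsilon\bar N(r).$$

**General vectors.** Normalize $\|r\|_\infty=1$ and round the moduli down to the grid, obtaining $r'$. Then $|r_i-r'_i|\le\epsilon|r_i|+\epsilon/n$. Since $\bar N(\mathbf 1)/n\le\bar N(e_1)\le\bar N(r)$, we get $\bar N(r-r')\le2\epsilon\bar N(r)$.

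The number $V=\sup N/\bar N$ thus satisfies $V\le1+\epsilon+2\epsilon V$. Also $N(r)\ge((1-\epsilon)(1-2\epsilon)-2\epsilon V)\bar N(r)$. Hence $|N-\bar N|\le6\epsilon\bar N$. By (A2) and (7), $|N_{\theta_t}-N|\le\epsilon\bar N$. This proves (8).

### B.2. Proof of part (i)

Let $\bar r_t$ be the gradient flow of $\bar N$ for $\langle\cdot,\cdot\rangle_n$, started from $r_{t_0}$ at time $t_0$. By (2) and (8), for $t\le1$,
$$\frac d{dt}\frac12\|r-\bar r\|_n^2\le N_\theta(\bar r)-N_\theta(r)+\bar N(r)-\bar N(\bar r)\le7\epsilon\big(\bar N(r)+\bar N(\bar r)\big).$$
Both $\int N_\theta(r)\,dt$ and $\int\bar N(\bar r)\,dt$ are at most $\frac12\|r_{t_0}\|_n^2$. Therefore
$$\|r_t-\bar r_t\|_n\le5\sqrt\epsilon\,\|r_{t_0}\|_n . \tag{9}$$

By sign invariance, any subgradient $g$ of $\bar N$ at $\bar r$ has $g_i\bar r_i\ge0$. So each $|\bar r_{t,i}|$ is nonincreasing, and so is the dual norm $\bar N^*(\bar r_t)$. Put $V=\bar N^*(r_{t_0})$. Then $\|\bar r\|_n^2\le V\bar N(\bar r)$, which gives $\|\bar r_t\|_n\le e^{-(t-t_0)/V}\|r_{t_0}\|_n$.

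By (9), a stage of length $V\Lambda$ multiplies $\|r\|_n$ by at most $p^{-\varepsilon/10}$. Since $\bar N^*(\dot r)\le2$, it multiplies $\bar N^*(r)$ by at most $1+2\Lambda$. Initially $\|r_0\|_\infty\le\Lambda$ w.h.p., so $\bar N^*(r_0)\le\Lambda t_*$ by (7).

After a bounded number of stages, $\|r\|_n\le n^{-1/2}$. By (7) and (8), $\frac d{dt}\|r\|_n\le-1/(2t_*\sqrt n)$ while $r\ne0$. So $r$ vanishes within a further time $2t_*$. The total time is at most $\Lambda^Ct_*\le p^{-\varepsilon/3}$, which justifies the use of (8).

The function $\langle\theta_t-\theta_0,M(x)\rangle$ is odd and $C\Lambda p^{1/2-\varepsilon/3}$-Lipschitz on $\Omega$, for all $t$. By (A1) and (A2), $\sup_t\|F_t-F_0\|_{L^2(P)}\to0$.

Averaging over $w$ shows that $\mathbb E_xF_0^4$ is bounded in probability. It also shows that
$$\mathbb E_{x,y}[yF_0]\to0,\qquad\mathbb E_x[\xi F_0]\to0, \tag{10}$$
because $\|\mathbb E\,yh^L\|$ and $\|\mathbb E\,\xi h^L\|$ tend to zero by (A1). The claims about $R_t$ follow.

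For the standard network, $x^\circ=x-y\mu/\sqrt p$ is independent of $y$, and $F_0(x)-F_0(x^\circ)\to0$. Moreover $F_0(x^\circ)$ converges in law to $\mathcal N(0,\tau_L^2)$, which has no atom at zero. So the classification error tends to $1/2$.

For the centered network, $r_0=-(y_i)_i$. By (7), $r_0/t_*$ is a subgradient of $\bar N$ along the ray through $r_0$. Thus $\bar r_t=(1-t/t_*)^+r_0$, and (9) gives the training curve. ∎

### B.3. Proof of part (ii)

Let $A_*$ have readout block $b_*\sqrt p\,(H_L\hat\mu)^\top/\alpha_L$ and all other blocks zero. By Lemma 2, $\|A_*\|_q\le C_1\sqrt p$ and $\langle A_*,M(x)\rangle-b_*\xi\to0$ in $L^2$. Put $r^*_i=F_0(x_i)+\langle A_*,M(x_i)\rangle-y_i$. By (10) and the law of large numbers,
$$\|r^*\|_n^2=2R_0-\frac{\gamma^2}{1+\gamma^2}+o(1).$$

Let $\phi=\|r_t\|_n$. For $t\le\Lambda$, duality and (A2) give
$$(t+C_1)N_{\theta_t}(r_t)\ge\tfrac1n\langle G_t,\theta_t-\theta_0-A_*\rangle\ge\phi\,\big(\phi-\|r^*\|_n-o(1)\big).$$
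Since $\phi\dot\phi=-N_{\theta_t}(r_t)$, the product $(t+C_1)(\phi-\|r^*\|_n-o(1))$ is nonincreasing while $\phi>0$. Hence $\|r_\Lambda\|_n\le\|r^*\|_n+o(1)$.

It remains to pass to the test error. For $\|A\|_q\le\Lambda\sqrt p$, consider the loss $(F_0+\langle A,M\rangle-y)^2$, truncated at $\Lambda^{10}$. By (A1), the untruncated loss has second moment $O(\Lambda^8)$. So truncation changes its mean by $o(1)$, uniformly in $A$.

Symmetrization and contraction bound the expected uniform deviation of the truncated empirical loss by $\Lambda^C(\bar N(\mathbf 1)+n^{-1/2})$. This tends to zero by Lemma 4. With (A2), we conclude that $R_\Lambda\le E_\Lambda+o(1)$. ∎

## Appendix C. Precise high-dimensional training and test dynamics

We first check that $\mathcal A(1,0)+\mathcal A(0,1)\le C$. The bound on $\mathcal A(0,1)$ in (N) follows from $\|\Gamma\|_{q'}\le Cd^{1/2-1/q}\|\Gamma\|_2$. For Muon,
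$$\mathbb E\|Te_1\|_1\le C+Cd^{-1/2}\sum_\ell\mathbb E\|\partial_1z^\ell\circ u^\ell\|\le C,$$
because the coordinates of both vectors have bounded fourth moments. So $\lambda_t$ and $\chi_t$ are bounded.

Let $\mathcal I$ be the time interval of Theorem 2. Since $\chi_t\ge0$, (4) gives $|\psi_t|\le C(1+|\xi|)$. Hölder's inequality then gives $\rho_t\ge c$ on $\mathcal I$, and so $|\dot\psi_t|\le C(1+|\xi|)$.

Put $\bar r_t=(\psi_t(y_i,\xi_i))_i$, and write $\xi$ also for the vector $(\xi_i)_i$. By these bounds, the empirical moments of $\bar r_t$ approach their means uniformly on $\mathcal I$. Define
$$\mathbf m(r)=\frac{\sqrt p}nXr,\qquad \tilde N(v,r)=\Big\|Tv+\frac{\sqrt p}n\sum_ir_i\tilde M(x_i)\Big\|_{q'} .$$
Then $N(r)=\tilde N(\mathbf m(r),r)$. As $n/p\to\infty$, we have $\|\mathbf m(r)\|\le C\|r\|_n$ and $\mathbf m(\bar r_t)-m_t\hat\mu\to0$.

### C.1. The tangent norm at the threshold

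Let $r^\flat$ be $r$ with the entries of modulus above $\Lambda^2$ set to zero.

**Proposition 1.** *For any fixed $C_0$, uniformly over $\|v\|,\|r\|_n\le C_0$,*
$$N(r)\ge\mathcal A\big(\langle\xi,r\rangle_n,\|r^\flat\|_{n,k}\big)-o(1), \tag{11}$$
$$\tilde N(v,r)\le\mathcal A\big(\|v\|,\|r\|_{n,k}\big)+o(1). \tag{12}$$
*In (12), $r$ ranges over $0$ and the $\bar r_t$, $t\in\mathcal I$, in case (W), and over all $r=r^\flat$ in case (N).*

**The spike.** By Lemma 1, $\|Tv\|_1\le C\Lambda\|v\|$. So $\tilde M$ is bounded by $C\Lambda$ and is $C\Lambda$-Lipschitz on $\Omega$.

Let $Sv$ have the rank-one blocks $\bar\delta^\ell(H_{\ell-1}v)^\top$. By Lemma 2, each block has norm $(\sqrt{\alpha_L}+o(1))\|v\|$. Block $\ell$ of $Tv-Sv$ is
$$p\,\mathbb E^\circ\big[(v^\top x)(\delta^\ell-\bar\delta^\ell)(h^{\ell-1})^\top\big].$$
By (A1), its operator norm is at most $\Lambda^C\|v\|/\sqrt p$. Interpolating with the nuclear norm gives, for $q<\infty$,
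$$\sup_{\|v\|\le1}\|Tv-Sv\|_{q'}\to0 . \tag{13}$$

**Proof in case (W).** Expand $K_{\ell-1}$ and $B_\ell$, $2\le\ell\le L$, to total degree $D$ around $(1,1,0)$. On the sample, each Taylor polynomial gives a matrix of rank $O(p^D)=o(n)$.

By Lemma 2, the Gram matrix of $h^{\ell-1}$ equals this matrix, plus $[K_{\ell-1}]_{>D}\,I$, plus an error. The squared Frobenius norm of the error is at most
$$o(n)+n^2\Lambda^C\big(p^{-D-1}+d^{-1}\big)=o(n).$$
The same holds for $\delta^\ell$ with $[B_\ell]_{>D}$. After a change of rank $o(n)$, all $n$ singular values of each feature matrix are therefore within $o(1)$ of the square root of the corresponding tail sum.

Let $Z(r)=\frac{\sqrt p}n\sum_ir_iM(x_i)$. It follows that block $Z_\ell(r)$ differs by rank at most $l=o(n)$ from a matrix whose singular values are
$$\frac{\sqrt p}{n}\Big(\sqrt{[B_\ell]_{>D}[K_{\ell-1}]_{>D}}+o(1)\Big)\,|r|_{(j)},$$
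where $|r|_{(j)}$ are the sorted moduli. We take $l\ge p$, so that the first and last blocks have rank at most $l$.

For any matrix of Frobenius norm $O(\sqrt{p/n})$, the $\ell_{q'}$ norm of the top $O(l)$ singular values is at most
$$Cl^{1/q'-1/2}\sqrt{p/n}=o(1). \tag{14}$$
Weyl's inequalities now give, uniformly in $r$,
$$\sum_\ell\sum_{j>l}s_j(Z_\ell(r))^{q'}=\beta_0\kappa^{-q'/2}\|r\|_{n,q'}^{q'}+o(1). \tag{15}$$
Test $Z_\ell(r)$ against $\bar\delta^\ell$ and $H_{\ell-1}\hat\mu$. By (6), $s_1(Z_\ell(r))\ge\sqrt{\alpha_L}\,|\langle\xi,r\rangle_n|-o(1)$. Together with (15), this proves (11).

For (12), the case $r=0$ follows from (13). For $r=\bar r_t$, (13) lets us replace the matrix defining $\tilde N$ by
$$A=Z(\bar r_t)+S(v-\mathbf m(\bar r_t)).$$
The singular values of its blocks beyond index $l+1$ contribute at most the quantity (15).

Up to $o(1)$ in $\|\cdot\|_{q'}$, we also have $A=Sv+\sqrt p\,\mathbb E[\psi_t\tilde M]+Z'_t$, where $Z'_t$ is the centered sum. The middle term tends to zero in nuclear norm, by Lemma 3 and duality. Moreover
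$$\mathbb E\sup_t\|Z'_t\|_2\le\mathbb E\|Z'_0\|_2+\int_{\mathcal I}\mathbb E\|\dot Z'_t\|_2\,dt\le C\sqrt{p/n}.$$
By (14), the top $l+1$ singular values of each block have $\ell_{q'}$ norm at most $\sqrt{\alpha_L}\|v\|+o(1)$. This proves (12). ∎

**Proof in case (N).** We smooth the norm, replace the noise by $\Gamma$, and then remove the dependence on the direction of $v$.

*Step 1: smoothing.* Let $\omega=\sqrt{n/d}/\Lambda$ and $\Phi(A)=\|[A,\ \omega I]\|_{q'}$. This function is convex, and $\|\nabla\Phi\|_q\le1$. It satisfies
$$0\le\Phi(A)-\|A\|_{q'}\le C\omega d^{1/q'}=o(n/\sqrt p).$$

Up to an additive constant, $\Phi^{q'}$ is half the trace of $(s^2+\omega^2)^{q'/2}$ applied to the symmetric dilation of $A$. The divided-difference formula for matrix functions [3] bounds its $j$-th derivative by $C\omega^{q'-j}$ for $j=2,3$, as a form in the Frobenius norm. For $j=3$ we use $\sum|E_{ab}E_{bc}E_{ca}|\le\|E\|_2^3$.

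We have $\Phi\ge\omega d^{1/q'}$ and $\|\nabla\Phi\|_2\le Cd^{1/q'-1/2}$. The chain rule and $\omega d^{1/q}=\sqrt{p\kappa}/\Lambda$ then give
$$\|\nabla^2\Phi\|\le\frac{C\Lambda}{\sqrt p},\qquad \|\nabla^3\Phi\|\le\frac{C\Lambda}{\omega\sqrt p}.$$
The same bounds hold for $\Phi_\varrho(A)=\mathbb E_\Gamma\Phi(A+\varrho\Gamma)$.

*Step 2: a uniform Lindeberg replacement.* Fix $v,r$, and write $\tilde M_i=\tilde M(x_i)$. Start from
$$A_0=\frac n{\sqrt p}Tv+\sum_i(r_i-r_i^\flat)\tilde M_i .$$
Number the indices with $|r_i|\le\Lambda^2$ as $1,2,\dots$. Over these indices, put $A_j=A_{j-1}+r_j\tilde M_j$ and $\varrho_j^2=\sum_{i>j}r_i^2$.

Let $\mathsf U_j,\mathsf H_j$ be the gradient and Hessian of $\Phi_{\varrho_j}$ at $A_{j-1}$. They do not depend on $x_j$. Since $\Phi_{\varrho_{j-1}}(A)=\mathbb E\Phi_{\varrho_j}(A+r_j\Gamma)$, Taylor's formula gives
$$\Phi_{\varrho_j}(A_j)-\Phi_{\varrho_{j-1}}(A_{j-1})=r_j\langle\mathsf U_j,\tilde M_j\rangle+\frac{r_j^2}2\big(\mathsf H_j[\tilde M_j,\tilde M_j]-\mathbb E_\Gamma\mathsf H_j[\Gamma,\Gamma]\big)+O\Big(\frac{\Lambda^C}{\omega\sqrt p}\Big).$$
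The remainders sum to $o(n/\sqrt p)$, because $n\ge p^\varepsilon d$.

Let $\Delta_j$ be $\sqrt p$ times the modulus of the sum of the first two terms. Condition on the past. By (A1), $\Delta_j$ is sub-Gaussian with scale $\Lambda^C$, and its second-order part has scale $\Lambda^C/\sqrt p$. Lemma 3, applied to the first-order part, then shows that $\Delta_j>p^{-a'}$ has probability at most $e^{-p^{a'}}$ for some $a'>0$. By Cauchy–Schwarz,
$$\mathbb E[e^{\Lambda^2\Delta_j}\mid\text{past}]\le e^{\Lambda^2p^{-a'}}+e^{\Lambda^C-p^{a'}/2}\le2 .$$
So $n^{-1}\sum_j\Delta_j\le\Lambda^{-1/2}$, except with probability $2^ne^{-n\Lambda^{3/2}}$.

This permits a union bound over the set of large entries and over a polynomially fine net of $(v,r)$, of size $e^{Cn\Lambda}$. For a fixed set of large entries, both ends of the telescoping sum are Lipschitz in $(v,r)$ with polynomial constants. Hence, uniformly,
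$$\tilde N(v,r)=\frac{\sqrt p}n\Phi_{\varrho_0}(A_0)+o(1),\qquad\varrho_0=\sqrt n\,\|r^\flat\|_n .$$

*Step 3: large entries.* Let $\mathsf U$ be the gradient of $\Phi_{\varrho_0}$ at $nTv/\sqrt p$. Given $\theta_0$, it depends only on the $p+1$ parameters $(v,\varrho_0)$. Lemma 3, Bernstein's inequality and a net over these parameters give
$$\sum_i\langle\mathsf U,\tilde M_i\rangle^2\le Cnp^{-1-2a}+\Lambda^Cp=o(n/p).$$
By convexity and Cauchy–Schwarz, $\Phi_{\varrho_0}(A_0)\ge\Phi_{\varrho_0}(nTv/\sqrt p)-o(n/\sqrt p)$. Define
$$\mathcal A_{\theta_0}(v,\rho)=\mathbb E_\Gamma\big\|Tv+\rho\sqrt{p/n}\,\Gamma\big\|_{q'} .$$
We have shown that $\tilde N(v,r)\ge\mathcal A_{\theta_0}(v,\|r^\flat\|_n)-o(1)$, with asymptotic equality if $r=r^\flat$.

*Step 4: isotropy.* Let $\theta,\theta'\in\Theta$. Lemma 1 and the formula $Tv=p\mathbb E^\circ[(v^\top x)M]$ give
$$\|T_\theta v-T_{\theta'}v\|_1\le C\Lambda\sqrt{p/d}\,\|\theta-\theta'\|.$$
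Couple $\Gamma_\theta,\Gamma_{\theta'}$ with the joint covariance of $\tilde M_\theta,\tilde M_{\theta'}$. Since $\tilde M$ is an orthogonal projection of $M$ in $L^2(P^\circ)$,
$$\mathbb E\|\Gamma_\theta-\Gamma_{\theta'}\|_2\le C\Lambda\|\theta-\theta'\|/\sqrt d .$$
Thus $\theta\mapsto\mathcal A_\theta(v,\rho)$ is $C\Lambda\sqrt{p/d}$-Lipschitz on $\Theta$.

By Gaussian concentration, a deviation of $1/\Lambda$ from its mean on $\Theta$ has probability at most $Ce^{-cd/(p\Lambda^4)}$. As $d\ge p^{2+\varepsilon}$, this beats a net of size $e^{Cp\Lambda}$ in $(v,\rho)$. The mean depends on $v$ only through $\|v\|$, because $\Theta$ and the law of $\theta_0$ are invariant under $W_1\mapsto W_1O$ for orthogonal $O$. For $q=\infty$, we obtain $\mathcal A_{\theta_0}(v,\rho)=\mathcal A(\|v\|,\rho)+o(1)$ uniformly.

For $q<\infty$, replace $Tv$ by the bounded-rank matrix $Sv$, using (13). The matrix $Z=\rho\sqrt{p/n}\,\Gamma$ has $\|Z\|\to0$. Weyl's inequalities give
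$$\|Sv+Z\|_{q'}^{q'}=\|Sv\|_{q'}^{q'}+\|Z\|_{q'}^{q'}+o(1).$$
The norm $\|Z\|_{q'}$ concentrates over $\Gamma$, with variance at most $Cp/n$, and over $\theta_0$ as just shown. So again $\mathcal A_{\theta_0}(v,\rho)=\mathcal A(\|v\|,\rho)+o(1)$.

This proves (12). It also proves (11), since $\|\mathbf m(r)\|\ge|\langle\xi,r\rangle_n|$. ∎

### C.2. Proof of Theorem 2

**Training error.** Write $-\dot{\bar r}_t=\lambda_t\xi+\chi_tJ_t$ as in (4). Then $\|J_t\|_{n,k'}\to1$, where $k'$ is conjugate to $k$, and $\|J_t\|_\infty\le C\Lambda$. Also $\|r_t\|_n\le1$, so $\|r_t-r_t^\flat\|_{n,1}\le\Lambda^{-2}$.

Hölder's inequality, (11), (2) and (A2) give
$$\langle-\dot{\bar r},r\rangle_n\le\mathcal A\big(\langle\xi,r\rangle_n,\|r^\flat\|_{n,k}\big)+o(1)\le\langle-\dot r,r\rangle_n+o(1).$$
Likewise (2), (A2) and (12) give
$$\langle-\dot r,\bar r\rangle_n\le\mathcal A(m_t,\rho_t)+o(1)=\langle-\dot{\bar r},\bar r\rangle_n+o(1).$$
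The two gaps in these inequalities add up to $-\frac d{dt}\frac12\|r-\bar r\|_n^2$, and $r_0=\bar r_0$. Therefore
$$\sup_{\mathcal I}\|r_t-\bar r_t\|_n\to0,\qquad\int_{\mathcal I}\big|\langle-\dot r,\bar r\rangle_n-\mathcal A(m_t,\rho_t)\big|\,dt\to0 . \tag{16}$$
The first limit proves the claim about $E_t$.

**Reduction of the test error.** Let $\nu_t=T^*U_t\in\mathbb R^p$, and let $\mathsf e_t$ have entries $\sqrt p\,\langle U_t,\tilde M(x_i)\rangle$. By (A2),
$$-\dot r_t=\sqrt p\,X^\top\nu_t+\mathsf e_t+o(1)$$
entrywise. By (A2) and Lemma 3, $F_t(x)=-\sqrt p\,x^\top\int_0^t\nu_s\,ds+o(1)$ in $L^2(P)$. It therefore suffices to prove, uniformly on $\mathcal I$, that
$$\Big\|\int_0^t(\nu_s-\lambda_s\hat\mu)\,ds\Big\|\to0 . \tag{17}$$

By duality, $\nu_t^\top v'+\langle\mathsf e_t,r'\rangle_n\le\tilde N(v',r')$ for all $v',r'$. Taking $r'=0$ in (12) gives $\|\nu_t\|\le C$. By (16), $m_t\nu_t^\top\hat\mu+\langle\mathsf e_t,\bar r_t\rangle_n-\mathcal A(m_t,\rho_t)$ tends to zero in $L^1(\mathcal I)$. Subtracting, for all $(v',r')$ allowed in (12),
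$$\nu_t^\top(v'-m_t\hat\mu)+\langle\mathsf e_t,r'-\bar r_t\rangle_n\le\mathcal A(\|v'\|,\|r'\|_{n,k})-\mathcal A(m_t,\rho_t)+\mathrm{err}_t, \tag{18}$$
where $\mathrm{err}_t$ does not depend on $(v',r')$ and $\int_{\mathcal I}|\mathrm{err}_t|\,dt\to0$.

**Case (W).** Take $r'=\bar r_t$ and $v'=m_t\hat\mu+hv$, with $\|v\|=1$ and $h>0$ fixed. Since $q'>1$, $\beta_0>0$ and $\rho_t\ge c$, the gradient of $v'\mapsto\mathcal A(\|v'\|,\rho_t)$ has a modulus of continuity that does not depend on $p$ or $t$. At $m_t\hat\mu$ it equals $\lambda_t\hat\mu$.

Divide (18) by $h$, maximize over $v$ and integrate in time. Letting $p\to\infty$ and then $h\to0$ proves (17).

**Case (N).** Here $\mathcal A$ may have a kink at $m=0$, so we perturb the residual instead. For a unit vector $v$, let $\phi_t\in\mathbb R^n$ have entries
$$\phi_{t,i}=\sqrt p\,v^\top x_i\,\mathbf 1\{|\sqrt p\,v^\top x_i|\le\Lambda\}+\frac{m_t\,v^\top\hat\mu}{a_t\,\mathbb EY^2}\,Y_i ,$$
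with $Y$ and $a_t$ as in (5). On $\mathcal I$ we have $a_t\ge c$, so $\phi_t$ is Lipschitz in time for $\|\cdot\|_n$.

Since $n\ge p^2$, Chevet's inequality gives $\sup_v\|\sqrt p\,X^\top v\|_{n,4}\le C$ w.h.p. So the truncation costs $o(1)$ in $\|\cdot\|_n$, uniformly in $v$. With $\Sigma=I_p+\mu\mu^\top$, we obtain, uniformly in $v$ and $t$,
$$\langle\bar r_t,\phi_t\rangle_n=o(1),\qquad\langle\sqrt p\,X^\top\nu_t,\phi_t\rangle_n=\nu_t^\top\Sigma v+o(1),\qquad\langle-\dot{\bar r}_t,\phi_t\rangle_n=\lambda_t\hat\mu^\top\Sigma v+o(1).$$

The first relation gives $\|\bar r_t\pm h\phi_t\|_n\le\rho_t+Ch^2+o(1)$. These vectors have entries at most $\Lambda^2$, so (18) applies with $v'=m_t\hat\mu$ and $r'=\bar r_t\pm h\phi_t$. It yields
$$\sup_v\int_{\mathcal I}|\langle\mathsf e_t,\phi_t\rangle_n|\,dt\le Ch+o(1)$$
for every fixed $h>0$. The left side therefore tends to zero.

Integration by parts and (16) give $\int_0^t\langle\dot r-\dot{\bar r},\phi\rangle_n\,ds\to0$, uniformly in $v$ and $t$. Combining these relations,
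$$\sup_{\|v\|=1}\Big|v^\top\Sigma\int_0^t(\nu_s-\lambda_s\hat\mu)\,ds\Big|\to0 .$$
Since $\Sigma\succeq I_p$, this proves (17).

In both cases $\|F_t-b_t\xi\|_{L^2(P)}\to0$. The formula for $R_t$ follows from $\mathbb E\xi^2=1+\gamma^2$ and $\mathbb Ey\xi=\gamma$. ∎
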